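# A Short Proof of Cost-Optimal LLM Routing with Limited User Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A router for large language models (LLMs) must keep inference costs low while meeting a service level agreement (SLA), usually with little user feedback. The main theorem of Woisetschläger, Mammadli, Zhang, and Wang states that their algorithm, SLARouter, exceeds the optimal average cost by $\mathcal O(\beta T^{-1/4}+\beta F_{\min}+1/V)$. Their proof passes through a high-probability bound on the predictor and a stability theorem for a virtual queue. We give a short, self-contained proof that needs neither. It caps the weight of the queue in the analysis and leaves the algorithm unchanged. The cost bound then holds at every feedback rate, without the two original smallness assumptions on $F_{\min}$. The same argument gives the claimed SLA error floor for feedback rates up to $1-1/(4\ln2)\approx0.64$. Above this rate, we show that the original SLA and queue bounds fail.

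## 1 Introduction

LLM routing assigns each request to one of several models that differ in price and quality. SLARouter [1] does this online. It learns a satisfaction predictor by stochastic gradient descent (SGD), records its SLA shortfall in a virtual queue, and uses the queue length as the price of quality. Two obstacles complicate its analysis.

**The Queue Multiplies the Prediction Error.** A quadratic Lyapunov function produces the product of queue length and prediction error. The proof in [1] therefore needs a separate theorem bounding the queue. It also factors the expectation of this product, although both factors depend on the same past feedback.

**Training Samples Are Reused.** Mini-batches come from a stored dataset. A gradient that is unbiased at every fixed parameter can be biased at a parameter already fitted to that dataset.

**Research Question.** *Does cost optimality have a direct proof that uses only the average prediction error and no bound on the queue?*

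| Ingredient of the cost proof | [1] | This paper |
|---|---|---|
| SGD convergence | Four inductions | One induction |
| Random number of samples | Chernoff bound | One integral |
| Sample reuse | Noise bounds applied at the iterate | Same bounds, or a union bound |
| High-probability predictor bound | Required | Not used |
| Queue stability theorem | Required | Not used |
| Smallness conditions on $F_{\min}$ | Two | None |

**Contributions.**

- **A direct proof of cost optimality.** We compare the router with the optimal policy when the queue is short, and with one reliable model when it is long. In both cases the weight of the queue can be capped at a constant. One telescoping sum then gives Theorem 2 of [1], which is also our Theorem 2.
- **The range of the SLA guarantee.** The same sum bounds the SLA violation. A two-model example shows that the queue can grow linearly under all assumptions of [1], so a proof of the full cost theorem cannot rely on queue stability.

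**Related Work.** The closest analyses are [1] and its predecessor MESS+ [2], both based on drift-plus-penalty [3]. From them we take the comparison with a stationary policy, the bound of absolute error by cross-entropy, and the observation that a long queue forces a nearly maximal predicted score.

Neely [4] already bounds the overhead of approximate decisions by the cost range times the ratio of error to constraint slack. He assumes that the queue-dependent error is at most a deterministic multiple of the expected queue length, with coefficient below the slack. Our bound has the same form but allows arbitrary errors correlated with the queue. The analysis in [5] also splits the queue-weighted error at a threshold, but uses a queue bound to count the rounds above it.

Our cap is the classical Slater bound on a Lagrange multiplier [6], and our potential is a one-sided Huber function [7]. Bounded multipliers [8] and non-quadratic potentials [9, 10] have been used to design algorithms. Here they appear only in the proof. The SGD recursion is standard [11, 12], as are the integral for negative moments [13] and the birthday bound that we apply to sample reuse.

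## 2 SLARouter: Request Routing with Service Level Guarantees

### 2.1 Problem Formulation

There are $M$ models and $T$ requests. Request $t$ has input $\mathbf a_t$. Serving it with model $m$ has a known cost $C_{m,t}\in[C_{\min},C_{\max}]$ and an initially unknown outcome $s_{m,t}\in\{0,1\}$. Let $\Delta_C:=C_{\max}-C_{\min}$. Requests, together with their costs and outcomes, are IID across $t$.

**Control Problem.** The goal is to minimize the average cost subject to an average satisfaction of at least $\alpha\in(0,1)$. An optimal stationary policy chooses a model $m_t^\circ$ using only the current request and independent randomness. We use only that

$$\mathbb E[C_{m_t^\circ,t}]=C^{\mathrm{OPT}},\qquad \mathbb E[s_{m_t^\circ,t}]\ge\alpha. \tag{1}$$

**Notation.** We write $\mathbb E_t$ for expectation given the history before request $t$, and $x_+:=\max\{0,x\}$. For any sequence $x_t$, let $\bar x:=\frac1T\sum_{t=1}^T\mathbb E[x_t]$.

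### 2.2 The SLARouter Algorithm

**Predictor.** A parameter $\mathbf z$ gives scores $\hat s(\mathbf z,\mathbf a)_m\in[0,1]$. A sample $\zeta=(\mathbf a,m,s)$ has regularized cross-entropy loss

$$f(\mathbf z,\zeta):=-\ln\bigl(1-|\hat s(\mathbf z,\mathbf a)_m-s|\bigr)+\tfrac\mu2\|\mathbf z\|^2.$$

Let $F(\mathbf z)$ be its mean over a new request and a uniformly random model, and let $F_{\min}:=\min F$. Request $t$ uses the scores $\hat s_{m,t}:=\hat s(\mathbf z_t,\mathbf a_t)_m$, with $\mathbf z_1$ fixed.

**Routing Decision.** Fix $c,V>0$. Let $p_1:=1$ and $p_t:=\min\{1,ct^{-1/4}\}$ for $t\ge2$, so that $\bar p\le(1+\frac43c)T^{-1/4}$. Draw $X_t\sim\mathrm{Bernoulli}(p_t)$ independently. If $X_t=1$, the router *explores* by choosing $m_t$ uniformly. Otherwise it *exploits* by choosing

$$m_t\in\arg\min_m\bigl\{VC_{m,t}+Q_t(\alpha-\hat s_{m,t})\bigr\}. \tag{2}$$

We write $C_t$, $s_t$, and $\hat s_t$ for the cost, outcome, and score of $m_t$.

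**Virtual Queue.** Let $Y_t\in\{0,1\}$ indicate whether feedback reveals $s_t$. Starting from $Q_1=0$,

$$Q_{t+1}=(Q_t+\alpha-u_t)_+,\qquad u_t:=Y_ts_t+(1-Y_t)\hat s_t. \tag{3}$$

**Training.** When $X_tY_t=1$, the router stores $(\mathbf a_t,m_t,s_t)$. After storing the $k$-th sample, it draws a uniform mini-batch of $\min\{k,B\}$ stored samples. It then takes a step of size $\eta_k$ against their average gradient.

## 3 Performance Analysis

All proofs are in Appendix A. The main theorem uses only Lemmas 1–3.

### 3.1 Predictor Training

**Assumption 1.** $F$ is $L$-smooth and satisfies the Polyak–Łojasiewicz (PL) inequality $\frac12\|\nabla F\|^2\ge\mu(F-F_{\min})$, with $0<\mu\le L$. For each fixed $\mathbf z$, the gradient $\nabla f(\mathbf z,\zeta)$ on a new sample has mean $\nabla F(\mathbf z)$ and variance at most $\sigma^2$.

**Lemma 1.** *Let $\mathbf w_1=\mathbf z_1$ and $\mathbf w_{j+1}=\mathbf w_j-\nu_j(\nabla F(\mathbf w_j)+\xi_j)$, where $\nu_j:=\min\{\frac4{\mu(j+1)},\frac1{2L}\}$. Suppose that Assumption 1 holds and that every step satisfies*

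$$\mathbb E\|\xi_j\|^2\le\sigma^2,\qquad \mathbb E\bigl\|\mathbb E[\xi_j\mid\mathbf w_j]\bigr\|^2\le\sigma^2/j. \tag{4}$$

*Then $\mathbb E[F(\mathbf w_j)]-F_{\min}\le A/j$, where $A:=\frac{8L}\mu\bigl(F(\mathbf z_1)-F_{\min}+10L\sigma^2/\mu^2\bigr)$.*

The cost theorem of [1] asserts that a suitable learning rate schedule exists. We prove it for each of two schedules. Both set $\eta_{jN}:=\nu_j$ for $j\ge1$, and $\eta_k:=0$ when $N$ does not divide $k$.

- The **dense schedule** has $N=1$ and is the schedule of [1]. Whenever we use it, we assume (4) along its iterates. Appendix A.1 of [1] works with bounds at the current iterate that imply (4). Condition (4) also holds if the conditioning on $\mathbf z$ in Assumption 1 of [1] refers to the current iterate.
- The **sparse schedule** has $N=\lceil\sqrt T\rceil$. It needs only the fixed-parameter Assumption 1 stated here.

**Assumption 2.** The $Y_t$ are IID $\mathrm{Bernoulli}(\phi)$ with $\phi\in(0,1]$, independent of the requests and of the router's random draws.

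Define the prediction error, total cross-entropy, and capped excess loss by

$$e_t:=\max_m|\hat s_{m,t}-s_{m,t}|,\qquad \ell_t:=-\sum_m\ln\bigl(1-|\hat s_{m,t}-s_{m,t}|\bigr),$$

$$\delta_t:=\min\{1,\,M(F(\mathbf z_t)-F_{\min})\}.$$

Since $x\le-\ln(1-x)$, we have $e_t\le\min\{1,\ell_t\}$. Request $t$ is independent of the past, so $\mathbb E_t[\ell_t]\le MF(\mathbf z_t)$. Hence, for $\kappa\in(0,1]$,

$$\mathbb E_t[\min\{1,\kappa\ell_t\}]\le\kappa MF_{\min}+\delta_t,\qquad \mathbb E_t[e_t]\le MF_{\min}+\delta_t. \tag{5}$$

**Lemma 2.** *Under Assumptions 1 and 2, $\bar\delta=\mathcal O(MT^{-3/4})$ for the dense schedule and $\bar\delta=\mathcal O(MT^{-1/4})$ for the sparse schedule. The constants depend only on $A,B,c,\phi$.*

The slower rate suffices for cost optimality, because exploration already contributes a term of order $T^{-1/4}$.

### 3.2 SLA Satisfaction

**Assumption 3.** Some model $m^*$ has $\Pr\{s_{m^*,t}=1\}\ge q>\alpha$.

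The analysis in [1] uses a constant $\beta\le M$, which its proof sets to $M$. It further assumes

$$\beta F_{\min}<\tfrac13,\qquad(1-\phi)\beta F_{\min}<q-\alpha. \tag{6}$$

We do not impose (6). Our only Lyapunov estimate is the following deterministic inequality.

**Lemma 3.** *Let $\theta\ge0$, $b>0$, and $r_t:=\min\{1,(Q_t-\theta)_+/b\}$. On every sample path,*

$$\sum_{t=1}^Tr_t(\alpha-u_t)\ge\Bigl(Q_{T+1}-\theta-\frac b2\Bigr)_+-\frac T{2b}.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*

$$\Bigl(\frac1{2\ln2}-(1-\phi)\Bigr)MF_{\min}<q-\alpha. \tag{7}$$

*Then*

$$\alpha-\bar s\le(1-\phi)MF_{\min}+\bar\delta+\mathcal O\Bigl(\frac{V\Delta_C}T+\frac1{\sqrt T}\Bigr).$$

*If $MF_{\min}<q-\alpha$, then also $\mathbb E[Q_{T+1}]\le T\bar\delta+\mathcal O(V\Delta_C+\sqrt T)$. The constants depend only on $c$, $\phi$, $q-\alpha$, and $MF_{\min}$.*

Let $\phi^*:=1-1/(4\ln2)$. For $\phi\le\phi^*$, condition (7) follows from (6) with $\beta=M$. With the dense schedule, Theorem 1 then recovers the SLA guarantee in Corollary 1 of [1], including its rate. This range cannot be enlarged.

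**Proposition 1.** *For every $\phi\in(\phi^*,1]$, some instance satisfies Assumptions 1–3, (4), and (6) with $\beta=M$, yet for every $V$ and every schedule,*

$$\liminf_{T\to\infty}(\alpha-\bar s)>(1-\phi)MF_{\min},\qquad\liminf_{T\to\infty}\frac{\mathbb E[Q_{T+1}]}T>0.$$

Thus Theorem 1 and Corollary 1 of [1] do not hold in their stated generality. The step that fails in this instance is the high-probability part of Lemma 2 of [1], which bounds the loss on a single request by the population loss.

### 3.3 Cost Optimality

**Theorem 2 (Main theorem).** *Suppose that Assumptions 1–3 hold, and let $\Lambda:=\Delta_C/(q-\alpha)$. For all $T\ge1$, all $V>0$, and any schedule,*

$$\bar C\le C^{\mathrm{OPT}}+2\Lambda\bar e+(\Delta_C+\Lambda)\bar p+\frac1{2V}. \tag{8}$$

*In particular, for either schedule of Section 3.1 and $\beta=M$,*

$$\mathbb E\Bigl[\frac1T\sum_{t=1}^TC_{m_t,t}\Bigr]\le C^{\mathrm{OPT}}+\mathcal O\Bigl(\frac\beta{\sqrt[4]T}+\beta F_{\min}+\frac1V\Bigr), \tag{9}$$

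*with a constant depending only on $A,B,c,\phi,\Delta_C$, and $q-\alpha$.*

The constant in [1] likewise depends on the training parameters, feedback rate, costs, and slack. If the expectation bound in Lemma 2 of [1] holds for a smaller constant $\beta$, substituting it into (8) gives (9) for that $\beta$ too.

The value of $\Lambda$ explains why no queue bound is needed. At price $\Lambda$, the surplus satisfaction $q-\alpha$ of model $m^*$ pays for the whole cost range. A higher price adds nothing to the comparison, so prediction errors never need a weight above $\Lambda$.

## 4 Conclusion

Cost optimality of SLARouter follows from a capped queue weight and an average bound on the predictor's loss. It holds even when the queue diverges. Our sparse schedule uses the horizon $T$, while the horizon-free dense schedule relies, as in [1], on noise bounds at the iterates. We have not derived those bounds from the fixed-parameter assumption.

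## Appendix A: Proofs

Sections A.1–A.4 form the complete proof of the main theorem.

### A.1 Proof of Lemma 1

Write $\mathbf g=\nabla F(\mathbf w_j)$ and $d_j=\mathbb E[F(\mathbf w_j)]-F_{\min}$. Smoothness gives

$$F(\mathbf w_{j+1})\le F(\mathbf w_j)-\nu_j\bigl(1-\tfrac{L\nu_j}2\bigr)\|\mathbf g\|^2-\nu_j(1-L\nu_j)\langle\mathbf g,\xi_j\rangle+\tfrac{L\nu_j^2}2\|\xi_j\|^2.$$

By conditioning on $\mathbf w_j$ and using (4), we have $-\mathbb E\langle\mathbf g,\xi_j\rangle\le\frac12\mathbb E\|\mathbf g\|^2+\sigma^2/(2j)$. The resulting coefficient of $\mathbb E\|\mathbf g\|^2$ is $-\nu_j/2$. With $R:=10L\sigma^2/\mu^2$, the PL inequality yields

$$d_{j+1}\le(1-\mu\nu_j)d_j+\frac{\nu_j\sigma^2}{2j}+\frac{L\nu_j^2\sigma^2}2\le(1-\mu\nu_j)d_j+\frac R{j(j+1)}.$$

Summing shows that $d_j\le d_1+R$, which proves the claim for $j\le8L/\mu$. If $j+1>8L/\mu$, then $\mu\nu_j=4/(j+1)<1$, and induction gives

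$$d_{j+1}\le\frac{(j-3)A+R}{j(j+1)}\le\frac A{j+1}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $K_t:=\sum_{\tau<t}X_\tau Y_\tau$ count the samples stored before request $t$. Independence gives $\mathbb E[x^{K_t}]\le\exp(-(1-x)\mathbb E[K_t])$ for $x\in[0,1]$. Thus, for $t\ge2$,

$$\mathbb E\Bigl[\frac1{1+K_t}\Bigr]=\int_0^1\mathbb E[x^{K_t}]\,dx\le\frac1{\mathbb E[K_t]}\le\frac1{\phi\min\{1,c\}(t-1)^{3/4}}.$$

Let $\mathbf w_j$ be the parameter before the $j$-th step of nonzero size. Then $\mathbf z_t=\mathbf w_{J_t}$, where $J_t:=1+\lfloor K_t/N\rfloor\ge(1+K_t)/N$. Consequently,

$$\frac1T\sum_{t=1}^T\mathbb E[1/J_t]=\mathcal O(NT^{-3/4}). \tag{10}$$

Whether a request is stored depends only on $X_tY_t$. The stored samples are therefore IID, independent of the coins $(X_t,Y_t)$ and of the mini-batch indices.

**Dense schedule.** The sequence $(\mathbf w_j)$ depends only on the stored samples and batch indices, so it is independent of $J_t$. Lemma 1 gives $\mathbb E[\delta_t]\le MA\,\mathbb E[1/J_t]$. Apply (10) with $N=1$.

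**Sparse schedule.** Let $G$ be the event that, up to request $T$, no sample index appears in two steps of nonzero size. The $j$-th such step draws at most $B$ indices out of $jN$, of which at most $(j-1)B$ were used by earlier such steps. Given the coins, it repeats an index with probability at most $B^2/N$. There are at most $K_{T+1}/N$ such steps, so

$$\Pr(G^c)\le B^2\,\mathbb E[K_{T+1}]/N^2\le B^2\bar p.$$

Now condition on all coins and batch indices, which determine $G$ and $J_t$. On $G$, the samples in the $j$-th step are independent of $\mathbf w_j$. Assumption 1 therefore gives (4), with zero bias. By Lemma 1 and $\delta_t\le1$,

$$\mathbb E[\delta_t]\le MA\,\mathbb E[1/J_t]+B^2\bar p.$$

Apply (10) with $N\le2\sqrt T$. $\square$

### A.3 Proof of Lemma 3

Let $\Phi(x):=\int_0^x\min\{1,(y-\theta)_+/b\}\,dy$. This function vanishes for $x\le0$ and has a $(1/b)$-Lipschitz derivative. Since $|\alpha-u_t|\le1$,

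$$\Phi(Q_{t+1})=\Phi(Q_t+\alpha-u_t)\le\Phi(Q_t)+r_t(\alpha-u_t)+\frac1{2b}.$$

Sum over $t$, using $\Phi(Q_1)=0$ and $\Phi(x)\ge(x-\theta-b/2)_+$. $\square$

### A.4 Proof of Theorem 2

If $\Delta_C=0$, all policies have the same cost. Otherwise, let $\lambda_t:=\min\{Q_t/V,\Lambda\}$. Lemma 3 with $\theta=0$ and $b=V\Lambda$ gives

$$\sum_{t=1}^T\lambda_t(\alpha-u_t)\ge-\frac T{2V}. \tag{11}$$

Choose a comparison model $n_t$ and an upper bound $D_t$ on its cost:

$$(n_t,D_t):=\begin{cases}(m_t^\circ,\;C_{m_t^\circ,t}),&Q_t\le V\Lambda,\\(m^*,\;C_{\max}),&Q_t>V\Lambda.\end{cases}$$

The history determines $\lambda_t$ and which case applies. In both cases,

$$\mathbb E_t\bigl[D_t+\lambda_t(\alpha-s_{n_t,t})\bigr]\le C^{\mathrm{OPT}}. \tag{12}$$

In the first case this follows from (1). In the second, the left side is at most $C_{\max}-\Lambda(q-\alpha)=C_{\min}$.

When the router exploits, (2) gives

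$$(Q_t/V)(\hat s_{n_t,t}-\hat s_t)\le D_t-C_t.$$

We may replace $Q_t/V$ by $\lambda_t$ here. In the first case they are equal. In the second, the right side is nonnegative and $0\le\lambda_t\le Q_t/V$. Since $|u_t-\hat s_t|\le e_t$ and $|\hat s_{n_t,t}-s_{n_t,t}|\le e_t$, we obtain

$$C_t+\lambda_t(\alpha-u_t)\le D_t+\lambda_t(\alpha-s_{n_t,t})+2\Lambda e_t+(\Delta_C+\Lambda)X_t. \tag{13}$$

This also holds when the router explores, because $C_t-D_t\le\Delta_C$ and $\lambda_t(s_{n_t,t}-u_t)\le\Lambda$.

Take expectations in (13), average over $t$, and apply (11) and (12). This proves (8). Finally, (5) gives $\bar e\le MF_{\min}+\bar\delta$, so Lemma 2 and $\bar p=\mathcal O(T^{-1/4})$ give (9). $\square$

### A.5 Proof of Theorem 1

For an $\varepsilon\in(0,1)$ chosen below, apply Lemma 3 with $\theta=V\Delta_C/\varepsilon$ and $b=\sqrt T$. By (3), $\sum_t(\alpha-u_t)\le Q_{T+1}$. Hence

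$$Q_{T+1}\le\theta+\sqrt T+\sum_tr_t(\alpha-u_t),\qquad\sum_t(1-r_t)(\alpha-u_t)\le\theta+\sqrt T. \tag{14}$$

If $r_t>0$ and the router exploits, then (2) gives

$$\hat s_{m^*,t}\le\hat s_t+V\Delta_C/Q_t\le\hat s_t+\varepsilon. \tag{15}$$

We also use $\sum_t(p_t-x)_+\le1+(c/x)^4$ for $x>0$.

**SLA violation.** Let $\kappa:=1/\bigl(2\ln\frac2{1+\varepsilon}\bigr)$. By (7), we can choose $\varepsilon$ so that $\kappa\le1$ and

$$\rho:=q-\alpha+(1-\phi-\kappa)MF_{\min}>0.$$

Suppose that (15) holds, $s_{m^*,t}=1$, and $s_t=0$. Then $m_t\ne m^*$, and the arithmetic–geometric mean inequality gives

$$\ell_t\ge-\ln\bigl(\hat s_{m^*,t}(1-\hat s_t)\bigr)\ge-2\ln\tfrac{1+\varepsilon}2=1/\kappa.$$

Thus $s_{m^*,t}-s_t\le\min\{1,\kappa\ell_t\}+X_t$ whenever $r_t>0$. On this event, which the history determines, (5) yields

$$\mathbb E_t[\alpha-s_t]\le(1-\phi)MF_{\min}+\delta_t+p_t-\rho.$$

For every history, Assumption 2 and (5) also give

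$$\mathbb E_t[u_t-s_t]=(1-\phi)\mathbb E_t[\hat s_t-s_t]\le(1-\phi)MF_{\min}+\delta_t.$$

Insert these two bounds into the identity

$$\alpha-s_t=(1-r_t)(\alpha-u_t)+(1-r_t)(u_t-s_t)+r_t(\alpha-s_t).$$

Averaging and using (14), we obtain

$$\alpha-\bar s\le(1-\phi)MF_{\min}+\bar\delta+\frac{\theta+\sqrt T+1+(c/\rho)^4}T.$$

**Queue length.** Now take $\varepsilon:=(q-\alpha-MF_{\min})/2$. If (15) holds and $m_t\ne m^*$, then

$$s_{m^*,t}-u_t\le|s_{m^*,t}-\hat s_{m^*,t}|+\varepsilon+|\hat s_t-s_t|\le\varepsilon+\ell_t.$$

If $m_t=m^*$, the left side is at most $|s_t-\hat s_t|\le\ell_t$. It never exceeds $1$. So on $\{r_t>0\}$, (5) gives $\mathbb E_t[\alpha-u_t]\le\delta_t+p_t-\varepsilon$. By (14),

$$\mathbb E[Q_{T+1}]\le\theta+\sqrt T+T\bar\delta+1+(c/\varepsilon)^4.\qquad\square$$

### A.6 Proof of Proposition 1

Take $M=2$, and let a request be *hard* with probability $h$. Model 1 costs $2$ and always succeeds. Model 2 costs $1$ and fails exactly on hard requests. Set $q=1$ and $\alpha=1-h/2$. For every $\mathbf z$, let both scores be $1/2$ on hard requests and $1-h^2$ on all others.

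Then $F(\mathbf z)=F_{\min}+\frac\mu2\|\mathbf z\|^2$, and every sample gradient equals $\mu\mathbf z$. Assumption 1 and (4) hold with $L=\mu$ and $\sigma=0$. Moreover,

$$MF_{\min}=2h\ln2+\mathcal O(h^2).$$

Since $\phi>\phi^*$, we have $2(1-\phi)\ln2<\frac12$. For small $h$, it follows that $MF_{\min}<\frac13$ and $(1-\phi)MF_{\min}<h/2=q-\alpha$. This is (6).

The two scores always agree, so exploitation always selects the cheaper model 2. Hence $\mathbb E[s_t]\le1-h+p_t$ and $\mathbb E[u_t]\le1-h+(1-\phi)h/2+p_t$. Therefore

$$\alpha-\bar s\ge\frac h2-\bar p,\qquad\frac{\mathbb E[Q_{T+1}]}T\ge\alpha-\bar u\ge\frac{\phi h}2-\bar p.$$

Both claims follow because $\bar p\to0$. $\square$
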